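\documentclass[10pt, conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimum Tradeoff between Delay and Acknowledgement Rate for Coded Unicast in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a unicast erasure link with success probability $q<1$, Bernoulli arrivals and load $\rho$. Random linear coding is slower than retransmission on this link, but it needs fewer acknowledgements. We extend the work of Ravanbakhsh, Barbero and Ytrehus \cite{RBY} by finding the least average delay that can be obtained with $f$ acknowledgements per slot, when packets may be delivered in any order. The code may be nonlinear and the acknowledgements may have any length and timing, provided that control decisions do not depend on packet contents. As $\rho\to1$ with $f\gg(1-\rho)^2$, the least delay is asymptotic to $1+q\,\Gamma(f/(1-\rho))$ times that of retransmission, for an explicit function $\Gamma$ that decays exponentially. Systematic coding over an infinite field attains this value. For $f=O((1-\rho)^2)$, the least delay has order $(1-\rho)^{-2}$.
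\end{abstract}

\section{Introduction}
Consider a sender that receives packets at random times and forwards them over a lossy channel. If every transmission is acknowledged at once, no protocol has smaller delay than retransmission. Random linear coding serves a whole \emph{bulk} of packets together and needs only one acknowledgement (ACK) per bulk. In return, each packet waits until its bulk can be decoded.

Shrader and Ephremides \cite{SE} estimated the resulting delay. Ravanbakhsh, Barbero and Ytrehus \cite{RBY} sharpened the estimate by running coding and retransmission on the same arrivals and erasures. This leaves open how much of the extra delay belongs to the particular protocol, and how much is forced by the reduced feedback.

\subsection{Contributions of this work}
We answer this question in heavy traffic, for delivery in any order and for all protocols whose control decisions ignore the packet contents. Let $q$ be the success probability, $p=1-q$, $\rho$ the load, and $f$ the permitted number of ACKs per slot.
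\begin{itemize}
\item For $f\gg(1-\rho)^2$, Theorem~\ref{th:main} gives the least delay up to a factor $1+o(1)$. If $f=\phi(1-\rho)$, the relative loss against retransmission tends to $q\Gamma(\phi)$, which decays like $e^{-2\phi}$. Bulk service as in \cite{RBY} loses at least $q/(2p\phi)$.
\item The lower bound holds for every packet alphabet. It rests on Theorem~\ref{th:code}, which says that a block code of length $L$, linear or not, that wastes $o(\sqrt L)$ receptions leaves essentially a fraction $p$ of its source packets undecoded.
\item The matching protocol uses an infinite field and selective ACKs. It chooses a \emph{smaller} bulk when the queue is longer. For $(1-\rho)^2\ll f\ll1-\rho$, fixed bulks and empty ACKs suffice.
\end{itemize}

\subsection{Related work}
Bulk service with minimum and maximum bulk sizes is analyzed in \cite{LMS}. The queue of missing degrees of freedom, and the $(1-\rho)^{-2}$ behaviour of coding over the whole backlog, appear in \cite{SSM}. Delayed, periodic or absent feedback is studied in \cite{VSL,JKW,CLM,KLCM}. These four papers concern in-order delivery or playback, and they analyze particular schemes or optimize within classes of schemes. Systematic coding is a standard device; see, e.g., \cite{CLM}. We know of no earlier lower bound on the average delay of general codes in terms of the ACK rate.

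The closest results to Theorem~\ref{th:code} concern partial recovery. Sanghavi \cite{San} bounds the fraction recovered by iterative decoding of rateless codes. Roozbehani and Polyanskiy \cite{RP} relate the error rates of a code at two erasure probabilities, with their strongest bounds for systematic codes. Our bound concerns a single erasure probability and does not assume a systematic code. Its proof borrows a chain argument from Erd\H{o}s \cite{Erd}, the link between rank and recoverable symbols that underlies the area theorem \cite{AKB}, and the averaging over a random subset of Impagliazzo and Kabanets \cite{IK}.

\subsection{Outline}
Section~\ref{sec:bg} describes the model and recalls what is known about retransmission and bulk service. Section~\ref{sec:new} proves the lower bound, analyzes the matching protocols, and derives the tradeoff. Section~\ref{sec:end} discusses consequences and limitations.

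\section{Background}\label{sec:bg}
\subsection{Notation and model description}
We keep the source and the channel of \cite{RBY}.
\begin{enumerate}
\item At the start of each slot, a packet arrives with probability $\lambda$. We write $A(s,t)$ for the number of arrivals in slots $s+1,\dots,t$.
\item In slot $t$ the sender transmits one packet $X_t$, which is received with probability $q$ and otherwise erased. Idling counts as sending a constant. All arrivals and erasures are independent.
\item At the end of a slot the receiver may send an ACK, which reaches the sender before the next slot.
\item Headers, including coding coefficients, are free.
\end{enumerate}
The system starts empty. Throughout, $q\in(0,1)$ is fixed, $0<\lambda<q$, and
\[
p=1-q,\qquad \eps=q-\lambda,\qquad \rho=\lambda/q .
\]
The letter $c$ denotes positive constants that depend only on $q$, and $x^+=\max\{x,0\}$.

\subsubsection*{Extension to the model in \cite{RBY}}
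We optimize over the following class of protocols.
\begin{itemize}
\item The packet contents $U_1,U_2,\ldots$ are independent and uniform on a finite alphabet. The symbol $X_t$ belongs to the same alphabet and is an arbitrary function of the contents that have arrived. Linear coding over an infinite field is also allowed.
\item The sender's choice of this function may depend on the arrival times so far, the ACKs so far, and shared randomness.
\item The timing and the content of an ACK may depend on the arrival times so far, the erasures so far, and shared randomness. ACKs may have any length.
\end{itemize}
Thus control decisions do not depend on packet contents.

Once the arrival times, erasures and shared randomness are fixed, every $X_t$ is a fixed function of the contents. We write $H$ for entropy over the contents, measured in packets. For an infinite field, $H$ denotes rank. Apart from $H(U_1,\dots,U_n)=n$, we use only that $H$ is nonnegative, obeys the chain rule, is not increased by conditioning, and is at most one for a single packet.

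Let $Y_t$ be the list of packets received by the end of slot $t$. Packet $j$ is \emph{delivered} as soon as $H(U_j\mid Y_t)=0$, regardless of order and of whether the sender knows it. Let $N_t$ be the number of packets that have arrived but are undelivered at the end of slot $t$. In accordance with Little's law, the average delay is
\[
D=1+\limsup_{n\to\infty}\frac1{\lambda n}\sum_{t=1}^n\E N_t .
\]
The \emph{ACK rate} is the upper limit of the expected number of ACKs in the first $n$ slots, divided by $n$. We let $D^*(f)$ be the infimum of $D$ over all protocols with ACK rate at most $f$.

\subsection{Prior work}
\subsubsection{Basic retransmission}
Let $a_t$ and $c_t$ be the indicators of an arrival and of a channel success in slot $t$. The retransmission queue satisfies $Q_t=(Q_{t-1}+a_t-c_t)^+$. It increases in distribution to a geometric variable $Q$, and
\begin{equation}\label{eq:RE}
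m=\E Q=\frac{\lambda p}{\eps},\qquad D_{RE}=1+\frac m\lambda=\frac{1-\lambda}{\eps}.
\end{equation}
As $\eps\to0$, the ratio $Q/m$ has bounded second moment and converges in distribution to an exponential variable of mean one.

\subsubsection{Random linear coding}
The protocol RLC($K,\mathbb F_\infty$) of \cite{RBY} sends random combinations of a bulk of $k\le K$ waiting packets until the bulk is decoded. The coupling in \cite[Lemma 3]{RBY} shows that the packets of the bulk lag behind retransmission by $k(k-1)/(2q)$ slots in total, on average. With one ACK per bulk, the ACK rate is $f=\lambda/\E k$. Hence
\begin{equation}\label{eq:RLC}
D_{RLC}-D_{RE}=\frac{\E[k(k-1)]}{2q\,\E k}\ge\frac{\rho}{2f}-\frac1{2q}.
\end{equation}
(The last term in \cite[Theorem 1]{RBY} is an average per bulk. It must be divided by $\E k$ to give an average per packet.)

The lower bound in (\ref{eq:RLC}) also covers senders that wait to fill larger bulks. Indeed, the bulk needs $k$ successful slots from the start of its service, and retransmission delivers its $j$-th packet by the $j$-th of these.

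\section{New results}\label{sec:new}
The tradeoff has a simple explanation. Suppose that $x$ packets are outstanding, and that $a$ slots pass without an ACK. Near capacity, almost no reception can be wasted. We will show that the receiver can then decode at most a fraction $q$ of the roughly $x+qa$ available packets. The backlog also cannot fall below that of retransmission, which remains near $x$. It is therefore at least about
\[
\max\{x,\;p(x+qa)\}=x+q(pa-x)^+ .
\]
The first $x/p$ slots of silence are free, and later ones become increasingly expensive. Balancing this cost against a fixed price per ACK leads to an ACK interval $y(x)/p$, where
\[
y(x)=\sqrt{x^2+\nu^2}
\]
and the parameter $\nu>0$ reflects the price.

\subsection{Codes that waste few receptions}
Let $X_1,\dots,X_L$ be fixed functions of $U_1,\dots,U_n$. In this subsection, all entropies may be conditioned on fixed side information. Let $h=H(U_1,\dots,U_n)$. The received set $S$ contains each of $1,\dots,L$ independently with probability $q$. Define
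\begin{align*}
W(S)&=|S|-H(X_S),\\
R(S)&=\textstyle\sum_{r\notin S}\bigl(1-H(X_r\mid X_S)\bigr),\\
M(S)&=|\{j: H(U_j\mid X_S)>0\}| .
\end{align*}
For a linear code, these count the wasted receptions, the erased packets that can be reconstructed, and the undecoded source packets.

\begin{lemma}\label{lem:chain}
For $w\ge0$, we have $\E[R\,\ind\{W\le w\}]\le c(w+1)\sqrt L$.
\end{lemma}
\begin{IEEEproof}
Order the positions uniformly at random, and let $S_i$ consist of the first $i$. The increment $W(S_{i+1})-W(S_i)$ lies in $[0,1]$, and its mean given $S_i$ is $R(S_i)/(L-i)$. The increments that start from a value at most $w$ add up to at most $w+1$. Since $R(S_L)=0$, it follows that
\[
\sum_{i=0}^{L}\E\bigl[R(S_i)\ind\{W(S_i)\le w\}\bigr]\le L(w+1).
\]
Given $|S|=i$, the set $S$ is distributed as $S_i$. The claim follows from $\max_i\Pr\{|S|=i\}\le c/\sqrt L$.
\end{IEEEproof}

\begin{lemma}\label{lem:exp}
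For $0<\beta<1/3$,
\[
\E\bigl((1-3\beta)ph-M-\beta^{-2}R\bigr)^+\le1/\beta .
\]
\end{lemma}
\begin{IEEEproof}
Define $\theta>0$ by $qe^\theta+p\beta=1$. By convexity,
\begin{equation}\label{eq:conv}
qe^{\theta b}+p\beta^{b}\le1\qquad(0\le b\le1).
\end{equation}
Put $h_j=H(U_j\mid U_1,\dots,U_{j-1})\in[0,1]$. Then $\sum_jh_j=h$, and $H(U_I)\ge\sum_{j\in I}h_j$ for every set $I$ of source packets.

Fix $I$, and let
\[
b_r=1-H(X_r\mid U_I,X_{S\cap\{1,\dots,r-1\}}).
\]
This number depends only on the erasures before position $r$. Applying (\ref{eq:conv}) to one position at a time gives
\begin{equation}\label{eq:mart}
\E\Bigl[\prod_{r\in S}e^{\theta b_r}\prod_{r\notin S}\beta^{b_r}\Bigr]\le1 .
\end{equation}
Suppose that every packet in $I$ is decoded from $X_S$. By the chain rule,
\[
\sum_{r\in S}b_r=|S|-H(X_S\mid U_I)=W+H(U_I)\ge\sum_{j\in I}h_j .
\]
For $r\notin S$ we have
\[
b_r\le1-H(X_r\mid U_I,X_S)=1-H(X_r\mid X_S),
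\]
so $\sum_{r\notin S}b_r\le R$. Thus (\ref{eq:mart}) implies
\begin{equation}\label{eq:fixedI}
\E\Bigl[\beta^{R}\prod_{j\in I}e^{\theta h_j}\ind\{U_j\text{ is decoded}\}\Bigr]\le1 .
\end{equation}

Now put $z_j=1-e^{-\theta h_j}$. Average (\ref{eq:fixedI}) over a random $I$, independent of $S$, that contains each $j$ independently with probability $\beta(1-z_j)$. A decoded packet contributes the factor $1+\beta z_j$. An undecoded packet contributes
\[
1-\beta+\beta z_j\ge(1-\beta)(1+\beta z_j).
\]
Hence $\E e^{Z}\le1$, and therefore $\E Z^+\le1$, for
\[
Z=\sum_j\ln(1+\beta z_j)-M\ln\frac1{1-\beta}-R\ln\frac1\beta .
\]
By concavity, $z_j\ge h_j(1-e^{-\theta})\ge h_jp(1-\beta)$. We also have $\ln(1+\beta z_j)\ge\beta z_j/(1+\beta)$, $\ln\frac1{1-\beta}\le\frac\beta{1-\beta}$ and $\ln\frac1\beta\le\frac1\beta$. Consequently
\[
\frac{1-\beta}{\beta}Z\ge\frac{(1-\beta)^2}{1+\beta}\,ph-M-\beta^{-2}R .
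\]
The lemma follows since $(1-\beta)^2/(1+\beta)\ge1-3\beta$.
\end{IEEEproof}

\begin{theorem}\label{th:code}
For every code of length $L$ and every $w\ge0$,
\[
\E\bigl[(ph-M)^+\ind\{W\le w\}\bigr]\le cL^{5/6}(w+1)^{1/3}.
\]
\end{theorem}
\begin{IEEEproof}
Since $M\ge h-L$, the quantity $(ph-M)^+$ is at most $L$, and it vanishes if $h\ge L/q$. Assume $h<L/q$, and put $\beta=((w+1)/\sqrt L)^{1/3}$. We must prove the bound $c\beta L$, which is immediate if $\beta\ge1/3$. Otherwise Lemmas~\ref{lem:chain} and~\ref{lem:exp} give the bound
\[
3\beta L/q+1/\beta+c\beta^{-2}(w+1)\sqrt L .
\]
Each of the three terms is at most $c\beta L$.
\end{IEEEproof}

In particular, $\E W=o(\sqrt L)$ implies $\E M\ge ph-o(L)$. Uncoded transmission shows that the factor $p$ cannot be increased. The scale $\sqrt L$ is also sharp: for large $C$, an MDS code of dimension about $qL-C\sqrt L$ wastes about $C\sqrt L$ receptions and decodes everything with probability close to one.

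\subsection{A lower bound for all protocols}
We run an arbitrary protocol and retransmission on the same arrivals and erasures. Define the missing information $V_t$ and the waste $w_t\in[0,1]$ by
\[
V_t=A(0,t)-H(Y_t),\qquad w_t=c_t-H(Y_t\mid Y_{t-1}).
\]

\begin{lemma}\label{lem:queue}
For every protocol, $N_t\ge V_t\ge Q_t$. If $D<\infty$, then $\E\sum_{t\le n}w_t=\eps n+o(n)$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
The quantity $V_t$ is the entropy of the undelivered packets given $Y_t$, so $0\le V_t\le N_t$. From $V_t=V_{t-1}+a_t-c_t+w_t$ we get $V_t\ge Q_t$ by induction, and also $\E\sum_{t\le n}w_t=\eps n+\E V_n$. Since $V_t$ grows by at most one per slot, $\sum_{t\le n}V_t\ge V_n^2/2$. Thus $D<\infty$ implies $\E V_n=O(\sqrt n)$.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Let $\eps\to0$ and $\nu\to\infty$ with $\eps^2\nu\to0$, and put $\mu=q\nu^2/(2p)$. Uniformly in $f\ge0$,
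\[
\lambda(D^*(f)-1)+\mu f\ge m+q\,\E[y(Q)-Q]-o(\nu).
\]
\end{theorem}
\begin{IEEEproof}
Take a protocol with ACK rate at most $f$ and $D<\infty$. Fix $C\ge1$, and put
\[
L=\lceil C\nu\rceil,\qquad\kappa=\eps\sqrt L+1/\sqrt L .
\]
Then $\kappa\to0$, and we may assume $\kappa\le1$. Divide time into blocks $(b,b+L]$, where $b=0,L,2L,\ldots$, and let $W_b$ be the total waste in a block.

\emph{Step 1: A window without ACKs.} For $b\le s<t\le b+L$, put
\[
e(s,t)=\bigl(p(Q_s+A(s,t))-N_t\bigr)^+
\]
if none of the slots $s+1,\dots,t-1$ ends with an ACK, and $e(s,t)=0$ otherwise. Since $N_t\ge Q_t\ge Q_s+A(s,t)-L$, we have $e(s,t)\le L$.

Condition on the shared randomness, the erasures up to slot $s$, and the arrival times up to slot $t$. Consider the packets that the sender \emph{would} transmit in $(s,t]$ if no further ACK came. They form a fixed code of length $t-s$, and the erasures in $(s,t]$ are independent of the conditioning. With $Y_s$ as side information, this code has
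\[
h=V_s+A(s,t)\ge Q_s+A(s,t).
\]
When no ACK comes, it is the code actually sent, so that $M=N_t$ and $W\le W_b$. Theorem~\ref{th:code} and Markov's inequality give
\[
\E\,e(s,t)\le cL^{5/6}(w+1)^{1/3}+L\,\E W_b/w .
\]
Choose $w=\kappa^{3/4}\sqrt L$. By Lemma~\ref{lem:queue}, the long-run average of $\E W_b$ over the blocks is $\eps L\le\kappa\sqrt L$. The long-run average of the right-hand side is therefore at most $c\kappa^{1/4}L$.

\emph{Step 2: The backlog in a block.} Put $x=Q_b$ and
\[
\Delta_b=\max_{b\le s\le t\le b+L}\bigl(|Q_t-x|+|A(s,t)-q(t-s)|\bigr).
\]
The change in the queue is bounded by the largest absolute sum of $a_r-c_r$ over a subinterval. Doob's inequality therefore gives $\E\Delta_b\le c(\sqrt L+\eps L)\le c\kappa L$.

For $t$ in the block, let $g_t\ge1$ be the time since the last ACK before slot $t$, or since $b$ if that is shorter. Let $\ell=\lceil\kappa^{1/8}L\rceil$, and let $\mathcal G$ be the set of points $b,b+\ell,b+2\ell,\ldots$ below $b+L$. We claim that
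\begin{equation}\label{eq:point}
N_t\ge x+q(pg_t-x)^+-2\Delta_b-\ell-\!\!\sum_{s\in\mathcal G,\,s<t}\!\!e(s,t).
\end{equation}
We always have $N_t\ge Q_t\ge x-\Delta_b$. This proves (\ref{eq:point}) if $g_t\le\ell$ or $pg_t\le x$. Otherwise, take the first $s\in\mathcal G$ with $s\ge t-g_t$. Then $t-s\ge g_t-\ell>0$, the window contains no ACK, and
\[
N_t\ge p(x+qg_t)-2\Delta_b-\ell-e(s,t).
\]
As $p(x+qg_t)=x+q(pg_t-x)$, the claim follows.

There are at most $2\kappa^{-1/8}$ points in $\mathcal G$. By Step 1, the subtracted terms in (\ref{eq:point}) have a long-run mean of at most $c\kappa^{1/8}L$ per slot.

\emph{Step 3: The price of an ACK.} Write $y=y(x)$. For all $z\ge0$,
\[
((z-x)^+)^2+\nu^2\ge2z(y-x).
\]
For $z\ge x$ this is equivalent to $(z-y)^2\ge0$. For $z<x$ it follows from $\nu^2=(y-x)(y+x)$. Taking $z=pT$, and bounding a sum from below by an integral, we obtain
\[
\sum_{g=1}^Tq(pg-x)^++\mu\ge\frac q{2p}\bigl[((pT-x)^+)^2+\nu^2\bigr]\ge Tq(y-x).
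\]
If the block contains $J_b$ ACKs, it splits into at most $J_b+1$ pieces, in each of which $g_t$ runs through $1,\dots,T$ for some $T$. Hence
\[
\sum_{t=b+1}^{b+L}q(pg_t-x)^++\mu(J_b+1)\ge Lq(y-x).
\]
Combine this with (\ref{eq:point}), take expectations, and average over the blocks. The result is
\[
\lambda(D-1)+\mu f\ge m+q\,\E[y(Q)-Q]-\mu/L-c\kappa^{1/8}L .
\]
Here $\mu/L\le c\nu/C$, and neither error term depends on the protocol or on $f$. Let $\eps\to0$ and then $C\to\infty$.
\end{IEEEproof}

\subsection{Systematic coding in a field of infinite size}
As in \cite{RBY}, we now assume that a received random combination is \emph{innovative}, i.e., increases the rank, unless the receiver already knows every packet involved. This holds almost surely for real coefficients with a continuous distribution. We use two protocols.
\begin{itemize}
\item \emph{FIX($K$).} The stream is cut into consecutive bulks of $K$ packets, which are served one at a time. If an arrived packet of the current bulk has not been sent, the sender transmits the first such packet uncoded. Otherwise it transmits a random combination of the arrived packets of the bulk. The receiver sends an empty ACK when all $K$ packets are decoded.
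\item \emph{SYS($\nu$).} The protocol works in rounds. The \emph{list} of a round consists of the $x$ packets that are undelivered at its start, followed by later arrivals. The bulk consists of the first
\[
k=\bigl\lceil(q/p)(y(x)-x)\bigr\rceil\le q\nu/p+1
\]
packets of the list, some of which may not have arrived yet. If any listed packet, \emph{inside or outside the bulk}, has not been sent in this round, the sender transmits the first such packet uncoded. Otherwise it transmits a random combination of the arrived packets of the bulk. When the whole bulk is decoded, the receiver ends the round with an ACK that names all the delivered packets.
\end{itemize}
The next lemma adapts the coupling of \cite{RBY}.

\begin{lemma}\label{lem:couple}
Both protocols have $V_t=Q_t$ for all $t$. Under SYS($\nu$), we have $N_t=Q_t$ at the end of each round. Within a round, $N_t-Q_t$ is at most the number of innovative coded packets received in that round, which is at most $k$.
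\end{lemma}
\begin{IEEEproof}
Coded packets involve only the current bulk. At every ACK, the receiver's span is therefore exactly the span of the delivered packets. After the ACK, each packet is sent uncoded before it enters any combination, so uncoded packets are innovative.

A coded packet fails to be innovative only if the receiver knows all the arrived packets of the bulk. In that case the bulk has not fully arrived, since otherwise an ACK would have been sent. The receiver then knows every packet that has arrived. Thus $V_t$ obeys the same recursion as $Q_t$.

Finally, $N_t-V_t$ is the receiver's rank minus the number of delivered packets. This is zero at an ACK, and only innovative coded packets can increase it.
\end{IEEEproof}

\begin{lemma}\label{lem:fix}
For $f>0$, the protocol FIX($\lceil\lambda/f\rceil$) has ACK rate at most $f$, and
\[
D\le D_{RE}+\frac p{2f}+\frac pq .
\]
\end{lemma}
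\begin{IEEEproof}
The ACK rate of FIX($K$) is $\lambda/K$. Let $d_i$ be the slot in which retransmission delivers packet $i$, and let $i'$ be the last packet in the bulk of $i$. By Lemma~\ref{lem:couple}, the bulk is decoded in slot $d_{i'}$. Packet $i$ is sent uncoded in a slot $u_i\le d_i$, since the rank is below $i$ until then. It is delivered in slot $u_i$ if that slot succeeds, and by slot $d_{i'}$ otherwise.

The outcome of slot $u_i$ is independent of the past. Forcing it to be an erasure lengthens the retransmission queue by at most one packet. This postpones $d_{i'}$ at most until the next successful slot. The mean delivery time of packet $i$ is therefore at most
\[
q\,\E d_i+p\,(\E d_{i'}+1/q).
\]
Since $\E d_{i+1}-\E d_i\to1/\lambda$, averaging over $i$ gives $D\le D_{RE}+p(K-1)/(2\lambda)+p/q$. Finally, $K-1<\lambda/f$.
\end{IEEEproof}

For the second protocol, define
\[
\psi_1(x)=\frac p{y(x)},\qquad\psi_2(x)=\frac{q\,(y(x)-x)^2}{2y(x)} .
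\]
The functions $\nu\psi_1(\nu u)$ and $\psi_2(\nu u)/\nu$ of $u\ge0$ are bounded, Lipschitz, and independent of $\nu$.

\begin{theorem}\label{th:upper}
As $\eps\to0$ and $\nu\to\infty$, the protocol SYS($\nu$) has ACK rate at most $\E\psi_1(Q)+o(1/\nu)$, and
\[
\lambda(D-1)\le m+\E\psi_2(Q)+o(\nu).
\]
\end{theorem}
\begin{IEEEproof}
We begin with a crude bound. At the end of slot $t$, at most $Q_t$ listed packets are unsent. Their number never grows during the round, and while positive it falls by one in each slot without an arrival. The round therefore ends at the latest after we have seen, in succession, $k$ arrivals, $Q_t$ slots without an arrival, and $k$ successful slots without an arrival. For $\lambda\ge q/2$, this gives
\begin{equation}\label{eq:crude}
\E[(\text{remaining time})^2\mid\text{past}]\le c(Q_t+\nu)^2 .
\end{equation}

Fix $\eta>0$, and consider a round that starts with $x$ packets and lasts $\tau$ slots. We claim that, for small $\eps$, large $\nu$ and every $x$,
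\begin{align}
1&\le\E\textstyle\sum_t\bigl(\psi_1(Q_t)+\eta/\nu\bigr),\label{eq:r1}\\
\E\textstyle\sum_t(N_t-Q_t)&\le\E\textstyle\sum_t\bigl(\psi_2(Q_t)+\eta\nu\bigr),\label{eq:r2}
\end{align}
where the sums run over the round. Let $C$ be a large constant, depending on $\eta$ and $q$.

Suppose first that $x>C\nu$. Then $k\le q\nu/(2pC)+1\le\eta\nu$, so (\ref{eq:r2}) follows from Lemma~\ref{lem:couple}. With probability $p$, the first packet of the round is erased. The round then lasts more than $x$ slots, because its first $x$ transmissions are uncoded. Thus $\E\tau\ge pC\nu\ge\nu/\eta$, which gives (\ref{eq:r1}).

Now suppose that $x\le C\nu$. Then $k/\nu$ is bounded away from zero. The coded slots are exactly the slots without an arrival, apart from the first $x$ of these. By the law of large numbers and Doob's inequality, the following statements hold during the first $O(\nu)$ slots of the round, with errors that are $o(\nu)$ in probability, uniformly in $x$ and in time.
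\begin{itemize}
\item The queue $Q_t$ stays at $x$.
\item After $a$ slots, $q(pa-x)^+$ coded packets have been received.
\item All receptions are innovative. Indeed, by Lemma~\ref{lem:couple}, the number of exceptions is at most the largest excess of successes over arrivals since the round began.
\item The bulk has been sent uncoded by slot $k/q$, because it has been sent by the $k$-th arrival. Of these $k$ transmissions, $pk$ are erased.
\end{itemize}
The round ends when the bulk has been sent and the innovative coded packets are as numerous as the erased packets of the bulk. Solving $q(pa-x)=pk$ gives
\[
\tau=x/p+k/q+o(\nu)=y(x)/p+o(\nu).
\]
It follows that $\sum_t\psi_1(Q_t)=1+o(1)$. By Lemma~\ref{lem:couple},
\begin{align*}
\sum_t(N_t-Q_t)&\le\frac{q(y(x)-x)^2}{2p}+o(\nu^2)\\
&=\sum_t\psi_2(Q_t)+o(\nu^2).
\end{align*}
These estimates also hold in expectation, since $N_t-Q_t\le k$ and, by (\ref{eq:crude}), $\tau/\nu$ has bounded second moment. As $\E\tau\ge\nu/p-o(\nu)$, we obtain (\ref{eq:r1}) and (\ref{eq:r2}).

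Sum these two inequalities over the rounds that start by slot $n$. By (\ref{eq:crude}), the last such round extends beyond $n$ by at most $c(m+\nu)$ slots in expectation. Divide by $n$ and let $n\to\infty$. The theorem follows because $\eta$ is arbitrary.
\end{IEEEproof}

\subsection{The optimum tradeoff}
For $v>0$, let
\begin{align*}
F(v)&=\int_0^\infty e^{-v\sinh u}\,du,\\
G(v)&=\frac{v^2}2\int_0^\infty e^{-2u-v\sinh u}\,du .
\end{align*}
The function $F$ decreases continuously from $\infty$ to $0$, so we may define $\Gamma(\phi)=G(F^{-1}(\phi))$ for $\phi>0$.

As $v\to\infty$, we have $F\sim1/v$ and $G\sim v/2$. As $v\to0$, we have $G\sim v^2/4$ and
\[
F(v)=\int_0^\infty e^{-x}\,\mathrm{arsinh}\frac xv\,dx=\ln\frac2v-\gamma+o(1),
\]
where $\gamma$ is Euler's constant. Thus
\begin{equation}\label{eq:asy}
\Gamma(\phi)\sim\begin{cases}1/(2\phi),&\phi\to0,\\ e^{-2(\phi+\gamma)},&\phi\to\infty.\end{cases}
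\end{equation}

\begin{theorem}\label{th:main}
Fix $q\in(0,1)$, and consider the protocols of Section~\ref{sec:bg}. If $\rho\to1$ and $f/(1-\rho)^2\to\infty$, then
\[
D^*(f)=(1+o(1))\Bigl[1+q\,\Gamma\Bigl(\frac f{1-\rho}\Bigr)\Bigr]D_{RE}.
\]
\end{theorem}
\begin{IEEEproof}
By passing to subsequences, we may assume that $f/(1-\rho)\to\phi\in[0,\infty]$.

Suppose that $0<\phi<\infty$. Put $v=F^{-1}(\phi)$ and $\nu=mv$. The exponential limit of $Q/m$ and the substitution $x=\nu\sinh u$ give
\begin{align*}
\E\psi_1(Q)&=(1-\rho)(F(v)+o(1)),\\
\E\psi_2(Q)&=m\,(qG(v)+o(1)),
\end{align*}
where we used $p/m\sim1-\rho$. In particular, $\mu f=\mu\,\E\psi_1(Q)+o(\nu)$. From $\nu^2=y^2-x^2$ we have the identity
\[
q(y(x)-x)-\mu\psi_1(x)=\psi_2(x).
\]
Theorem~\ref{th:lower} now yields
\[
\lambda(D^*(f)-1)\ge m\,(1+qG(v)-o(1)).
\]
Conversely, fix $v'>v$. By Theorem~\ref{th:upper}, SYS($mv'$) has ACK rate below $f$ for small $\eps$, and it satisfies $\lambda(D-1)\le m(1+qG(v')+o(1))$. Let $v'\downarrow v$ and use (\ref{eq:RE}).

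If $\phi=\infty$, the result follows from the previous case, because $D^*$ is nonincreasing in $f$, $D^*\ge D_{RE}$ by Lemma~\ref{lem:queue}, and $\Gamma$ tends to zero.

If $\phi=0$, take $\nu=p/f$. Then $m=o(\nu)$, $\eps^2\nu\to0$ and $\mu f=q\nu/2$. Since $y\ge\nu$, Theorem~\ref{th:lower} gives $D^*(f)\ge(1-o(1))p/(2f)$. Lemma~\ref{lem:fix} gives the matching upper bound. By (\ref{eq:RE}) and (\ref{eq:asy}), the expression in the theorem is also asymptotic to $p/(2f)$.
\end{IEEEproof}

\begin{corollary}
For the same protocols, fixed $q$ and $\rho\to1$:
\begin{enumerate}
\item $D^*(f)\sim D_{RE}$ if and only if $f/(1-\rho)\to\infty$.
\item If $(1-\rho)^2\ll f\ll1-\rho$, then $D^*(f)\sim p/(2f)$, and this is attained with empty ACKs.
\item If $0\le f=O((1-\rho)^2)$, then $D^*(f)=\Theta((1-\rho)^{-2})$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{th:main}, the positivity of $\Gamma$ and the monotonicity of $D^*$. The second was shown in the last case above.

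For the third, suppose that $\delta=\eps^2D^*(f)\to0$ along a subsequence. Put $f'=\eps^2\min\{\delta^{-1/2},\eps^{-1/2}\}$, which eventually exceeds $f$. The second claim gives
\[
\delta\ge\eps^2D^*(f')\ge(p/2-o(1))\sqrt\delta,
\]
a contradiction. For the upper bound, send random combinations of all arrived packets and use no ACKs; compare \cite{SSM}. Then $V_t=Q_t$, so every packet is delivered by the next time that $Q_t=0$. From state $x$ this takes $x/\eps$ slots on average, whence $D\le1+(m+1)/\eps=O(\eps^{-2})$.
\end{IEEEproof}

\subsubsection*{Observations}
Table~\ref{tab} evaluates Theorem~\ref{th:main} at $v=2,\,1,\,0.5,\,0.2$. It also shows the lower bound $1+q/(2p\phi)$ that (\ref{eq:RLC}) gives for bulk service.
\begin{itemize}
\item For every $q$, an ACK rate of $2(1-\rho)$ brings the limiting delay within one percent of retransmission.
\item RLC($K,\mathbb F_\infty$) enlarges its bulk as the queue grows. SYS($\nu$) shrinks its bulk, while its rounds become longer. A long queue supplies packets that can be sent uncoded with no risk of repetition.
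\end{itemize}

\begin{table}[htbp]
\caption{Limiting values of $D/D_{RE}$ for $q=0.5$.}\label{tab}
\centering
\begin{tabular}{l|cccc}
$\phi=f/(1-\rho)$&0.44&0.75&1.18&1.90\\\hline
Optimum&1.24&1.08&1.024&1.004\\
Bulk service, at least&2.13&1.66&1.42&1.26
\end{tabular}
\end{table}

\section{Consequences/Implications}\label{sec:end}
In heavy traffic, most of the delay penalty found in \cite{RBY} can be removed without adding ACKs, provided that their rate is a moderate multiple of $1-\rho$ and that they name the delivered packets. When $(1-\rho)^2\ll f\ll1-\rho$, the penalty bound (\ref{eq:RLC}) can be improved by a factor of $p$, and no further. In that range, nonlinear codes and longer ACKs bring no additional gain to first order.

The results leave the following cases open.
\begin{itemize}
\item The lower bound holds for all alphabets, but our protocols use an infinite field. Over a fixed finite field, the decoding overhead per round may change the optimum when $f$ has order $1-\rho$.
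\item In the same range, SYS($\nu$) uses long ACKs. We have not determined the optimum for empty ones.
\item For $f=O((1-\rho)^2)$ we have found the order of the delay, but not the constant.
\item Our proofs do not cover control decisions that depend on packet contents.
\end{itemize}
Delayed or lost ACKs cannot invalidate the lower bound, as long as the delays and losses are independent of the rest of the system, since the sender could simulate them. It would be of interest to learn how long a round trip the optimum protocol can tolerate.

\end{document}
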